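\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\setB}{\mathbb{B}_{\mathcal S}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Minimax Error of Channel Estimation for Multi-Hop\\ IRS-assisted MIMO Systems with Random Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a multiple-input multiple-output (MIMO) link relayed by $D$ intelligent reflecting surfaces (IRSs), the available upper and lower bounds on the squared channel estimation error differ by a factor $\log D$, and neither depends on the number of training blocks. We close this gap for known i.i.d.\ random phases and orthogonal pilots, assuming that each of the $D\ge2$ surfaces has $N\ge2$ elements and that neither end of the link has more than $N$ antennas. Let $n$ be the number of entries of the channel tensor over the training blocks, and let $H=DN^2\log D$. In units of the effective noise variance, the minimax squared error is of order $\min\{n,H\}$. The logarithm is therefore necessary, and the error is not governed by the number of unknown channel coefficients. If $N$ is at least the total number of antennas, $D\to\infty$ and $n=o(H)$, then ignoring the cascade structure is asymptotically minimax, even when the model has dimension $o(n)$. For fixed antenna numbers, $D\to\infty$ and $N/D\to\infty$, the minimax error is $(1+o(1))\,n(1-e^{-H/n})$ in probability, for any number of blocks. Our main tool is an entropy inequality for products of arbitrarily dependent unitary matrices that is uniform in the matrix size.
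\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} obstacles separate a transmitter from a receiver, a chain of intelligent reflecting surfaces (IRSs) can carry the signal around them \cite{huang}. The surfaces are passive, so the individual hops cannot be measured. In each training block, the receiver sees only a product of unknown channel matrices interleaved with known diagonal phase matrices.

For one surface, identifiability conditions and a Cram\'er--Rao bound were given in \cite{araujo}. Qin and Zhu \cite{QZ} studied the minimax error for an arbitrary number $D$ of surfaces. For surfaces with $N$ elements and arrays with at most $N$ antennas, they state an upper bound $O(DN^2\log D)$ and a lower bound $\Omega(DN^2)$ on the normalized squared error. They conclude that, up to the logarithm, the error is proportional to the number of unknown coefficients. A similar gap appears in their analysis of tensor train regression \cite{QZtot} and in the VC dimension bounds of \cite{khavari}.

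A logarithm of the order is known to occur for fully observed rank-one tensors \cite{PWB}, which have exponentially many entries. An IRS system is different. It reveals only $K$ matrix products, one per training block, and the entries of each product are strongly dependent. This leads to the following question.

\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
{\bf Question}: Is the factor $\log D$ necessary in multi-hop channel estimation, and how many training blocks are needed before the cascade structure reduces the minimax error?
\end{tcolorbox}

\subsection{Our contribution}

We answer both parts for random phases, orthogonal pilots and equally sized surfaces that are at least as large as either antenna array. Let $n$ be the number of entries of the channel tensor and let $H=DN^2\log D$. We first prove an upper bound for every phase design (Theorem~\ref{thm:upper}). We then prove a lower bound of order $\min\{n,H\}$ that matches it up to a universal constant, with probability at least $1-e^{-K/8}$ over the phases (Theorem~\ref{thm:lower}). Thus the upper bound of \cite{QZ} cannot be improved in order once $n\ge H$.

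Next, we determine the leading constant in two regimes with $D\to\infty$. If $n=o(H)$ and $N$ is at least the total number of antennas, unstructured least squares is asymptotically minimax (Theorem~\ref{thm:sat}). If the antenna numbers are fixed and $N/D\to\infty$, the normalized minimax error is asymptotic to $n(1-e^{-H/n})$ for any number of blocks (Theorem~\ref{thm:exact}). The lower bounds for growing antenna arrays rest on an inequality for products of dependent unitary matrices (Theorem~\ref{thm:extract}).

\subsection{Notations}

Tensors are calligraphic, and matrices and vectors are bold, except that elements of the group $SU(N)$ are sometimes written $g_i$. The symbols $\bm A^\dagger$, $\overline{\bm A}$ and $\bm A\circ\bm B$ denote the conjugate transpose, the entrywise conjugate and the entrywise product. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[K]=\{1,\dots,K\}$. Logarithms are natural. We write $\Ent$ for Shannon entropy, $I$ for mutual information, and $W_2$ for the quadratic Wasserstein distance in the Frobenius norm. The letters $c,C$ denote positive universal constants that may change from line to line.

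\section{Multi-Hop IRS-Assisted MIMO System}

\subsection{Model formulation}

We use the model of \cite[Sec.~III]{QZ} with $N$ elements on each surface. Let $N_r$ and $N_t$ be the total numbers of receive and transmit antennas, denoted by $LP$ and $UM$ in \cite{QZ}. The unknown channel matrices are $\bm B_0\in\C^{N\times N_t}$, $\bm B_1,\dots,\bm B_{D-1}\in\C^{N\times N}$ and $\bm B_D\in\C^{N_r\times N}$. In block $k\in[K]$, surface $d$ applies a known diagonal matrix $\bm S_d(k)$. The channel tensor and the received signals are
\begin{align}
\calB^\star(:,k,:)&=\bm B_D\bm S_D(k)\bm B_{D-1}\cdots\bm B_1\bm S_1(k)\bm B_0,\label{eq:model}\\
\bm Y(k)&=\calB^\star(:,k,:)\bm X+\bm W(k).\nonumber
\end{align}
Here $\bm X\in\C^{N_t\times T}$ is the pilot matrix, and the noise entries are i.i.d.\ $\CN(0,\gamma^2)$. Our standing assumptions are
\begin{equation}\label{eq:standing}
D\ge2,\qquad N\ge\max\{N_r,N_t,2\},\qquad \bm X\bm X^\dagger=T\bm I,
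\end{equation}
and we put
\[
n_0=N_rN_t,\qquad n=Kn_0,\qquad H=DN^2\log D .
\]
For a phase design $\calS=\{\bm S_d(k)\}$, let $\setB$ be the set of all tensors of the form \eqref{eq:model}. The normalized minimax error is
\[
\calR(\calS)=\frac{T}{\gamma^2}\inf_{\widehat\calB}\sup_{\calB^\star\in\setB}\E\|\widehat\calB-\calB^\star\|_F^2 .
\]
As in \cite{QZ}, the loss is measured on the $K$ training configurations.

The matrices $\bm Y(k)\bm X^\dagger/T$ form a sufficient statistic
\begin{equation}\label{eq:white}
\calZ=\calB^\star+\frac{\gamma}{\sqrt T}\,\calE ,
\end{equation}
where $\calE$ has $n$ i.i.d.\ $\CN(0,1)$ entries. Since $\setB$ is a cone, $\calR(\calS)$ does not depend on $\gamma$ or $T$. The unstructured least squares estimator is $\calZ$ itself, and its normalized error is $n$. The constrained least squares estimator $\widehat\calB_{\rm LS}$ is a point nearest to $\calZ$ in the closure of $\setB$.

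Orthogonality of the pilots only fixes constants. If the eigenvalues of $\bm X\bm X^\dagger/T$ lie in $[1-\delta,1+\delta]$ with $\delta<1$, comparing noise covariances shows that the normalized minimax error lies between $\calR(\calS)/(1+\delta)$ and $\calR(\calS)/(1-\delta)$.

We say that the phases are \emph{random} if all diagonal entries of all $\bm S_d(k)$ are i.i.d., have modulus one, and have a law invariant under multiplication by $\mathrm j=\sqrt{-1}$. Examples are uniform continuous phases and uniform $b$-bit phases with $b\ge2$. The receiver knows their realization.

\subsection{Optimal error analysis}

We begin with a bound that needs no assumption on the phases.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:standing}. There is a bounded sequence $\epsilon_D$, depending only on $D$ and satisfying $\epsilon_D=O(\log\log D/\log D)$ as $D\to\infty$, such that every phase design satisfies
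\begin{equation}\label{eq:upper}
\calR(\calS)\le\min\big\{n,\ (1+\epsilon_D)\,n(1-e^{-H/n})\big\}.
\end{equation}
Moreover, for every $\calB^\star\in\setB$,
\begin{equation}\label{eq:LS}
\big(\E\|\widehat\calB_{\rm LS}-\calB^\star\|_F^4\big)^{1/4}\le C\gamma\sqrt{\min\{n,H\}/T}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It combines classical tools, and $H$ enters as a bound on the logarithm of the algebraic degree of the model. Note that $n(1-e^{-H/n})$ is within a constant factor of $\min\{n,H\}$. Our main result shows that this order is attained.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume \eqref{eq:standing}, and let the phases be random. With probability at least $1-e^{-K/8}$ over the phases,
\begin{equation}\label{eq:lower}
\inf_{\widehat\calB}\sup_{\calB^\star\in\setB}\E\|\widehat\calB-\calB^\star\|_F\ \ge\ c\gamma\sqrt{\frac{\min\{KN_rN_t,\ DN^2\log D\}}{T}} .
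\end{equation}
In particular, $\calR(\calS)\ge c^2\min\{n,H\}$ on this event.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The constant is uniform in all dimensions. For example, if $N_r=N_t=N$, the normalized error is of order $N^2\min\{K,D\log D\}$. The full logarithm is then present with only $D\log D$ blocks, however large $N$ is.

Below this threshold, the cascade structure does not even improve the leading constant.

\begin{theorem}[Optimality of unstructured estimation]\label{thm:sat}
Assume \eqref{eq:standing} and $N\ge N_r+N_t$, and let the phases be random. If $\theta:=n/H+D^{-1/3}\le1/2$, then
\[
\Big(1-\frac{C}{\log(1/\theta)}\Big)n\ \le\ \E_{\calS}\calR(\calS)\ \le\ n .
\]
Consequently, $\calR(\calS)/n\to1$ in probability when $D\to\infty$ and $n/H\to0$.
\end{theorem}

This is also proved in Appendix~\ref{app:lower}. To illustrate it, choose $K$ so that $n$ is of order $DN^2\sqrt{\log D}$. The model then has at most $(D+1)N^2=o(n)$ parameters. Nevertheless, no estimator reduces the worst-case error of the raw observation \eqref{eq:white} by a fixed fraction.

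For large surfaces and fixed arrays, we can describe the entire transition.

\begin{theorem}[Exact asymptotic error]\label{thm:exact}
Assume \eqref{eq:standing}, let the phases be random, and fix $N_r$ and $N_t$. If $D\to\infty$ and $N/D\to\infty$, with $K\ge1$ varying arbitrarily, then
\[
\frac{\calR(\calS)}{n(1-e^{-H/n})}\longrightarrow1\quad\text{in probability}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In this regime, \eqref{eq:upper} is sharp at every ratio $n/H$. In particular, when $n/H\to\infty$, the minimax squared error is $(1+o(1))\gamma^2DN^2\log D/T$.

\subsection{Comparison with Prior Work \cite{QZ}}

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.5}
\centering
\caption{Bounds on $\calR(\calS)$ under \eqref{eq:standing}. Our lower bounds assume random phases.}
\label{tab}
\begin{tabular}{|c||c|c|c|}\hline
 & Additional conditions & Upper bound & Lower bound\\\hline\hline
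\cite{QZ}, as stated & $N$ at least a constant & $O(DN^2\log D)$ & $\Omega(DN^2)$\\\hline
Theorems \ref{thm:upper}, \ref{thm:lower} & none & $O(\min\{n,H\})$ & $\Omega(\min\{n,H\})$\\\hline
Theorem \ref{thm:sat} & $N\ge N_r+N_t$, $D\to\infty$, $n=o(H)$ & $n$ & $(1-o(1))n$\\\hline
Theorem \ref{thm:exact} & $N_r,N_t$ fixed, $D\to\infty$, $N/D\to\infty$ & \multicolumn{2}{c|}{$(1+o(1))\,n(1-e^{-H/n})$}\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares our results with \cite[Theorems 5 and 6]{QZ}, which our proofs do not use. The lower bound in \cite{QZ} is stated without conditions on $K$ or on the phases. Some conditions are needed: we always have $\calR(\calS)\le n$, and $\calR(\calS)\le n_0$ if all blocks use the same phases. For random phases, Theorem~\ref{thm:lower} confirms that bound when $n\ge DN^2$ and improves it by the factor $\log D$ when $n\ge H$. Our priors use full-rank channel matrices almost surely, as assumed in \cite{QZ}.

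Covering numbers of polynomial images were studied in \cite{ZK}. The real bounds there contain a logarithm of the ambient dimension, which classical volume estimates avoid over $\C$. The function $n(1-e^{-H/n})$ is familiar from coding theory. It is the error in estimating a codeword of a good Gaussian code with $e^H$ codewords just below the decoding threshold \cite{BS}; see \cite{NWZ} for the related all-or-nothing phenomenon. Theorem~\ref{thm:exact} shows that an IRS cascade with random phases attains this value.

\section{Products of Dependent Unitary Channels}

To prove Theorems~\ref{thm:lower} and~\ref{thm:sat}, we draw the unknown hops independently from $G=SU(N)$ and reveal the blocks one at a time. We need the next block to remain unpredictable until about $H$ nats have been received. The difficulty is that the hops are dependent under the posterior, about which we know only a bound on its relative entropy. The following theorem shows that this bound suffices.

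Let $\sigma$ be the Haar probability measure on $G$. For a law $\mu$ on $G^q$, let $\KL(\mu)$ be its relative entropy with respect to $\sigma^{\otimes q}$. Call a random $\bm R\in G$ \emph{depolarizing} if $\E\,\bm R\bm A\bm R^\dagger=\bm0$ for every traceless $\bm A$. For $R=(\bm R_1,\dots,\bm R_{q-1})$, define
\[
\Phi_R(g_1,\dots,g_q)=g_q\bm R_{q-1}g_{q-1}\cdots\bm R_1g_1 ,
\]
and let $\Phi_R\mu$ be the image of $\mu$ under this map, with $R$ held fixed.

\begin{theorem}[Products of dependent unitary matrices]\label{thm:extract}
Let $N\ge2$, let $q\ge4$ be a power of $4$, and let $\bm R_1,\dots,\bm R_{q-1}$ be independent and depolarizing. Every law $\mu$ on $G^q$ that does not depend on $R$ satisfies
\[
\frac1N\,\E_R\,W_2^2(\Phi_R\mu,\sigma)\le C\Big(\frac{\KL(\mu)}{N^2q\log q}+\frac{\log q}{\sqrt q}\Big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:extract}. A window of $m$ consecutive factors is sensitive to perturbations of relative size $m^{-1/2}$. Different dyadic values of $m$ therefore use disjoint parts of $\KL(\mu)$, and for some $m$ this part is only an $O(1/\log q)$ fraction. The product over a suitable window is then nearly Haar. It remains so after conditioning on coarse descriptions of the products to its left and right.

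The argument borrows three ideas. The Fisher information estimate is of Stam and Brascamp--Lieb type \cite{stam,CLL,BCLM}. Decomposing entropy over scales is a standard device; see, e.g., \cite{hochman}. Conditioning on a short description of the rest of a computation follows Nisan and Zuckerman \cite{NZ}.

\section{Conclusion}

For random phases, orthogonal pilots and equally sized surfaces no smaller than the arrays, the normalized minimax error of multi-hop channel estimation is of order $\min\{KN_rN_t,DN^2\log D\}$. With many blocks, counting unknown coefficients underestimates this error by a factor of order $\log D$. The following questions are not settled here.
\begin{itemize}
\item Outside the regime of Theorem~\ref{thm:sat}, we have not determined the leading constant for $N=O(D)$ or for growing antenna arrays.
\item Our lower bounds concern random phases and equal surface sizes. Structured designs, or cascades with one narrow surface, may have different rates.
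\item The estimators in Theorem~\ref{thm:upper} come with no computational guarantee.
\end{itemize}

\appendices

\section{Preliminaries}

In all proofs we normalize \eqref{eq:white} by taking $\gamma^2=T$.

\subsection{The Gaussian channel}

Let $\bm x\in\C^m$ have a finite second moment, and let $\bm e\sim\CN(\bm0,\bm I)$ be independent of it. Put $\sI(\bm x)=I(\bm x;\bm x+\bm e)$, and let $\mmse(\bm x,\lambda)$ be the minimum mean squared error in estimating $\bm x$ from $\sqrt\lambda\bm x+\bm e$. Both depend only on the law of $\bm x$. The I-MMSE identity \cite{GSV} states that
\begin{equation}\label{eq:immse}
\frac{d}{d\lambda}\sI(\sqrt\lambda\bm x)=\mmse(\bm x,\lambda).
\end{equation}
In particular, $\sI(\sqrt\lambda\bm x)$ is concave in $\lambda$ and is at most $\lambda\E\|\bm x\|_2^2$.

As a vector in $\mathbb R^{2m}$, $\bm x+\bm e$ has Fisher information $4(m-\mmse(\bm x,1))$ and entropy power $\frac12e^{\sI(\bm x)/m}$. By Stam's inequality \cite{stam}, their product is at least $2m$. Hence
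\begin{equation}\label{eq:stam}
\mmse(\bm x,1)\le m\big(1-e^{-\sI(\bm x)/m}\big).
\end{equation}

We also need a form of Wasserstein continuity (cf.\ \cite{PW}). For jointly distributed $\bm x,\bm x'$,
\begin{equation}\label{eq:lip}
\sqrt{\sI(\bm x')}\le\sqrt{\sI(\bm x)}+\sqrt{\E\|\bm x-\bm x'\|_2^2}.
\end{equation}
To see this, split $\bm e=\bm e_1+\bm e_2$ into independent Gaussian parts with variances $1-\tau$ and $\tau$. Then $\bm x'+\bm e$ is the sum of the outputs $\bm x+\bm e_1$ and $\bm x'-\bm x+\bm e_2$ of two parallel channels. Data processing and concavity give $\sI(\bm x')\le\sI(\bm x)/(1-\tau)+\E\|\bm x-\bm x'\|_2^2/\tau$. Optimizing over $\tau$ proves \eqref{eq:lip}.

\subsection{The special unitary group}

Give $G=SU(N)$ the Riemannian metric induced by the Frobenius norm. For a law $\nu$ on $G^m$ with density $f$, let $J(\nu)=\E_\nu\|\nabla\log f\|^2$ be its Fisher information. Let $\nu_t$ be the evolution of $\nu$ under the heat semigroup $e^{t\Delta}$. This multiplies each coordinate by an independent Brownian increment, whose law is invariant under conjugation. For $t>0$, $\nu_t$ has a smooth positive density, and
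\begin{equation}\label{eq:debruijn}
\frac{d}{dt}\KL(\nu_t)=-J(\nu_t).
\end{equation}
The Ricci curvature of $G$ is $N/2$. The Bakry--\'Emery and Otto--Villani theorems \cite{BGL,OV} therefore give, for laws $\nu$ on $G$,
\begin{equation}\label{eq:T2}
W_2^2(\nu,\sigma)\le\frac4N\KL(\nu)\le\frac4{N^2}J(\nu).
\end{equation}
A Brownian increment of duration $t$ has mean $e^{-t(N^2-1)/N}\bm I$, so laws on $G$ also satisfy
\begin{equation}\label{eq:move}
W_2^2(\nu,\nu_t)\le2tN^2 .
\end{equation}

\subsection{Polynomial images}

\begin{lemma}\label{lem:cover}
Let $V$ be the closure of the image of a polynomial map $\C^p\to\C^n$ of degree at most $D+1$. An $\epsilon$-separated subset of $V$ contained in a ball of radius $r$ has at most $(D+1)^p(1+2r/\epsilon)^{2p}$ points.
\end{lemma}

\begin{proof}
The set $V$ is an irreducible variety of dimension $k\le p$, and we may assume $k\ge1$. A generic affine subspace of codimension $k$ meets $V$ in $\deg V$ points, all in the image of the map. Its preimage is defined by $k$ equations of degree at most $D+1$. By B\'ezout's inequality \cite{heintz}, the preimage has at most $(D+1)^k$ irreducible components. Each component maps to one point, so $\deg V\le(D+1)^p$.

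Let $\omega$ be the volume of the unit ball of $\mathbb R^{2k}$. Lelong's volume estimates \cite{chirka} state that the $2k$-dimensional volume of $V$ in a ball of radius $t$ is at most $(\deg V)\omega t^{2k}$, and is at least $\omega t^{2k}$ if the center lies in $V$. Apply the lower estimate to the disjoint balls of radius $\epsilon/2$ around the separated points, and the upper estimate to the ball of radius $r+\epsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
The set $\setB$ is the image of a polynomial map of degree $D+1$ in $p\le(D+1)N^2$ variables. The inequality $\|\calZ-\widehat\calB_{\rm LS}\|_F\le\|\calZ-\calB^\star\|_F$ implies
\[
\|\widehat\calB_{\rm LS}-\calB^\star\|_F\le2\sup_{\mathcal V}\operatorname{Re}\langle\calE,\mathcal V\rangle ,
\]
where $\mathcal V$ ranges over the tensors of norm at most one in the closure of the cone $\setB-\setB$. Apply Lemma~\ref{lem:cover} with $2p$ variables. Dudley's inequality and Gaussian concentration \cite{vershynin} then bound the $L^4$ norm of the supremum by $C\sqrt{p\log(D+1)}\le C\sqrt H$. The supremum is also at most $\|\calE\|_F$. This proves \eqref{eq:LS}.

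The estimator $\calZ$ gives $\calR(\calS)\le n$, and \eqref{eq:LS} gives the second bound in \eqref{eq:upper} for bounded $D$. We may thus assume that $D$ is large. By the minimax theorem for the Gaussian location model \cite[Ch.~4]{johnstone}, $\calR(\calS)$ is the supremum of the Bayes risks of finitely supported priors on $\setB$. Let $\calB$ have such a prior.

Put $\tau=1/\log D$. Observing $\calZ$ is equivalent to observing
\[
\calZ_0=\sqrt\tau\,\calB+\calE_0,\qquad \calZ_1=\sqrt{1-\tau}\,\calB+\calE_1
\]
with independent standard noises. By \eqref{eq:LS}, some function $\widehat\calB_0$ of $\calZ_0$ satisfies $\E\|\calB-\widehat\calB_0\|_F\le C\sqrt{H/\tau}$. Put $\epsilon=\sqrt{\tau H}$ and $\ell=1+\lfloor\|\calB-\widehat\calB_0\|_F/\epsilon\rfloor$, so that $\E\ell\le C/\tau$.

Choose a maximal $\epsilon$-separated subset of the support of the prior within distance $\ell\epsilon$ of $\widehat\calB_0$. Let $\mathcal Q$ be its point nearest to $\calB$, so that $\|\calB-\mathcal Q\|_F\le\epsilon$. Lemma~\ref{lem:cover} and Jensen's inequality give
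\begin{align*}
I(\calB;\calZ_1\mid\calZ_0)&\le\Ent(\ell)+\Ent(\mathcal Q\mid\ell,\calZ_0)+I(\calB;\calZ_1\mid\calZ_0,\ell,\mathcal Q)\\
&\le\log(e\,\E\ell)+p\log(D+1)+2p\log(1+2\E\ell)+\epsilon^2\\
&\le(1+\eta)H,\qquad\text{where }\eta=C\log\log D/\log D .
\end{align*}
Apply \eqref{eq:stam} conditionally on $\calZ_0$ and use Jensen's inequality again. The Bayes risk is at most
\[
\frac{n(1-e^{-(1+\eta)H/n})}{1-\tau}\le\frac{1+\eta}{1-\tau}\,n(1-e^{-H/n}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:extract}}\label{app:extract}

We may assume $\KL(\mu)<\infty$. Fix $s>0$. For a law $\nu$ on any power of $G$, define
\[
\delta_m(\nu)=\int_{s/(mN)}^{2s/(mN)}J(\nu_t)\,dt=\KL(\nu_{s/(mN)})-\KL(\nu_{2s/(mN)}),
\]
where the equality is \eqref{eq:debruijn}. We first treat a single window.

\begin{lemma}\label{lem:window}
Let $\nu$ be a law on $G^m$, and let $\bm R_1,\dots,\bm R_{m-1}$ be independent and depolarizing. Then
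\[
\E_RW_2^2(\Phi_R\nu,\sigma)\le8sN+\frac{8\,\delta_m(\nu)}{smN}.
\]
\end{lemma}

\begin{proof}
Brownian increments are invariant in law under conjugation, so all $m$ of them can be moved to the left of the product. Hence $\Phi_R(\nu_t)=(\Phi_R\nu)_{mt}$.

Fix $t>0$ and $R$. Let $g\sim\nu_t$, with density $f$, and write $\Phi=\Phi_R(g)$. Define the partial scores $\bm\Sigma_i(g)\in\mathfrak{su}(N)$ by
\[
\langle\bm\Sigma_i,\bm\Xi\rangle=\frac{d}{du}\Big|_{u=0}\log f(g_1,\dots,e^{u\bm\Xi}g_i,\dots,g_m),\qquad\bm\Xi\in\mathfrak{su}(N).
\]
They do not depend on $R$, and $J(\nu_t)=\sum_i\E\|\bm\Sigma_i\|_F^2$.

Put $\bm A_i=g_m\bm R_{m-1}\cdots g_{i+1}\bm R_i$, with $\bm A_m=\bm I$. Replacing $g_i$ by $\bm A_i^\dagger e^{u\bm\Xi}\bm A_ig_i$ multiplies $\Phi$ on the left by $e^{u\bm\Xi}$. This substitution preserves Haar measure, because $\bm A_i$ does not involve $g_i$. Thus every smooth function $\psi$ on $G$ satisfies
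\[
\frac{d}{du}\Big|_{u=0}\E\,\psi(e^{u\bm\Xi}\Phi)=-\E\big[\psi(\Phi)\langle\bm A_i\bm\Sigma_i\bm A_i^\dagger,\bm\Xi\rangle\big].
\]
In other words, the score of $\Phi$ equals $\E[\bm A_i\bm\Sigma_i\bm A_i^\dagger\mid\Phi]$ for each $i$. Averaging over $i$ and using Jensen's inequality, we obtain
\[
J(\Phi_R(\nu_t))\le\frac1{m^2}\,\E_g\Big\|\sum_{i=1}^m\bm A_i\bm\Sigma_i\bm A_i^\dagger\Big\|_F^2 .
\]
For $i<j$, the $j$th summand does not involve $\bm R_i$, while the $i$th has mean zero over $\bm R_i$ because $\bm\Sigma_i$ is traceless. The cross terms therefore vanish on averaging over $R$, and
\[
\E_RJ\big((\Phi_R\nu)_{mt}\big)\le J(\nu_t)/m^2 .
\]
Together with \eqref{eq:T2}, \eqref{eq:move} and the triangle inequality, this gives
\[
\E_RW_2^2(\Phi_R\nu,\sigma)\le4mtN^2+\frac{8J(\nu_t)}{m^2N^2}.
\]
Average over $t\in[s/(mN),2s/(mN)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
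\emph{Step 1: choice of a window.} Write $q=4^r$. For $m\in\{2^r,2^{r+1},\dots,2^{2r}\}$, the time intervals defining $\delta_m$ have disjoint interiors. Hence $\sum_m\delta_m(\mu)\le\KL(\mu)$, and some $m\ge\sqrt q$ in this set has $\delta_m(\mu)\le\KL(\mu)/(r+1)$.

Partition $[q]$ into $q/m$ windows $w$ of $m$ consecutive indices, and let $\mu^w$ be the law of $g_w=(g_i)_{i\in w}$. The score of a marginal is the conditional expectation of the corresponding partial scores. Thus $\sum_wJ(\mu^w_t)\le J(\mu_t)$, and some window satisfies
\begin{equation}\label{eq:good}
\frac{\delta_m(\mu^w)}m\le\frac{\KL(\mu)}{q(r+1)} .
\end{equation}
The choice of this window does not depend on $R$.

\emph{Step 2: conditioning on the other factors.} Write $\Phi_R(g)=\bm A\bm V\bm A'$, where $\bm V$ is the product over $w$, including its $m-1$ inner matrices $\bm R_i$. Fix all the other $\bm R_i$. Then $\bm A$ and $\bm A'$ are functions of $g$ alone.

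By a volume argument, $G$ has a $1/q$-net in the spectral norm with at most $(3q)^{2N^2}$ points. Let $\xi=(\widetilde{\bm A},\widetilde{\bm A}')$ consist of the net points nearest to $\bm A$ and $\bm A'$. Then
\[
\Ent(\xi)\le4N^2\log(3q),\qquad\|\bm A\bm V\bm A'-\widetilde{\bm A}\bm V\widetilde{\bm A}'\|_F\le2\sqrt N/q .
\]
Let $\nu^\xi$ be the conditional law of $g_w$ given $\xi$. It does not depend on the inner matrices. For each $t$, the difference $\E_\xi\KL(\nu^\xi_t)-\KL(\mu^w_t)$ is the mutual information between $\xi$ and the heat-perturbed $g_w$, so it lies in $[0,\Ent(\xi)]$. Therefore
\begin{equation}\label{eq:cond}
\E_\xi\,\delta_m(\nu^\xi)\le\delta_m(\mu^w)+4N^2\log(3q).
\end{equation}

\emph{Step 3: coupling.} Given $R$ and $\xi$, couple $\bm V$ optimally with a Haar matrix $\widetilde{\bm V}$. Then $\widetilde{\bm A}\widetilde{\bm V}\widetilde{\bm A}'$ is Haar given $(R,\xi)$, and hence given $R$. Apply Lemma~\ref{lem:window} to $\nu^\xi$, and use \eqref{eq:good} and \eqref{eq:cond}. This yields
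\[
\frac1N\E_RW_2^2(\Phi_R\mu,\sigma)\le\frac8{q^2}+16s+\frac{16}{s}\Big(\frac{\KL(\mu)}{N^2q(r+1)}+\frac{4\log(3q)}{\sqrt q}\Big).
\]
Taking $s$ to be the square root of the expression in parentheses completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sat}}\label{app:lower}

\subsection{Reduction to mutual information}

Let $\bm F$ be the unitary $N\times N$ DFT matrix. Let $\bm F_r$ consist of its first $N_r$ rows, and $\bm F_t$ of its first $N_t$ columns. All our priors are independent of the phases and use
\begin{equation}\label{eq:ends}
\bm B_D=\sqrt{\lambda N}\bm F_r,\qquad\bm B_0=\bm F_t ,
\end{equation}
where $\lambda>0$. We write the $k$th slice of the channel tensor as $\sqrt\lambda\bm\Theta_k$, and its observation as $\bm Z_k=\sqrt\lambda\bm\Theta_k+\bm E_k$.

For fixed phases, let $I_\calS(\lambda)$ be the mutual information between the channels and $(\bm Z_1,\dots,\bm Z_K)$. By \eqref{eq:immse}, $\lambda I_\calS'(\lambda)$ is the Bayes risk of a prior on $\setB$. Hence
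\begin{equation}\label{eq:reduce}
I_\calS(\lambda_2)-I_\calS(\lambda_1)\le\calR(\calS)\log(\lambda_2/\lambda_1)\qquad(0<\lambda_1<\lambda_2).
\end{equation}
Both priors in this appendix satisfy $\E[\|\bm\Theta_k\|_F^2\mid\calS]=n_0$ for every realization of the phases. In particular, $I_\calS(\lambda)\le\lambda n$.

We also use the following identity. If $\bm\Lambda,\bm\Lambda'$ are independent diagonal matrices with independent, mean-zero, unit-modulus entries, then every fixed $\bm A$ satisfies
\begin{equation}\label{eq:flat}
\E\|\bm F_r\bm\Lambda\bm A\bm\Lambda'\bm F_t\|_F^2=\frac{n_0}{N^2}\|\bm A\|_F^2 .
\end{equation}

\subsection{A unitary prior}

Suppose that $D\ge8$, and let $q$ be the largest power of $4$ with $2q\le D$. Then $q>D/8$. Take
\[
\bm B_{2i-1}=g_i\ \ (i\in[q]),\qquad\bm B_{2i}=\bm F\ \ (i\in[q-1]),\qquad\bm B_d=\bm I\ \ (2q\le d<D),
\]
where the $g_i$ are independent with law $\sigma$.

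In block $k$, let $\bm R_i$ be $\bm S_{2i+1}(k)\bm F\bm S_{2i}(k)$, multiplied by a unit-modulus scalar so that its determinant is one. These matrices are independent. They are also depolarizing. Indeed, averaging conjugation by $\bm S_{2i}(k)$ replaces a traceless matrix by its diagonal. Conjugation by $\bm F$ turns this into a matrix with zero diagonal, and averaging over $\bm S_{2i+1}(k)$ then gives zero. Up to a known unit-modulus scalar,
\[
\bm\Theta_k=\sqrt N\bm F_r\bm\Lambda\,\Phi_R(g)\,\bm\Lambda'\bm F_t,\qquad\bm\Lambda=\bm S_D(k)\cdots\bm S_{2q}(k),\quad\bm\Lambda'=\bm S_1(k).
\]
Let $\bm\Gamma$ be $\sqrt N$ times the upper left $N_r\times N_t$ corner of a matrix $\bm V\sim\sigma$. Then $\E\|\bm\Gamma\|_F^2=n_0$.

\begin{lemma}\label{lem:info}
For this prior and every $\lambda>0$,
\[
\E_\calS I_\calS(\lambda)\ge K\,\sI(\sqrt\lambda\bm\Gamma)-2\lambda n\varepsilon,\qquad\text{where }\varepsilon=C\big(\lambda n/H+D^{-1/3}\big)^{1/4}.
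\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the posterior law of $g$ given the observations and phases of the first $k-1$ blocks. It is independent of the phases of block $k$. Moreover, $\E\KL(\mu_k)$ is the information in those blocks, so it is at most $\lambda n$. Theorem~\ref{thm:extract} and Jensen's inequality give
\[
\E\,W_2^2(\Phi_R\mu_k,\sigma)\le N\varepsilon^2 .
\]
Given $\mu_k$ and $R$, couple $\Phi_R(g)$, with $g\sim\mu_k$, optimally to a Haar matrix. Let $\widetilde{\bm\Theta}_k$ be obtained by substituting this Haar matrix for $\Phi_R(g)$ in $\bm\Theta_k$. The coupling does not involve $\bm\Lambda$ or $\bm\Lambda'$, so \eqref{eq:flat} gives
\[
\E\|\bm\Theta_k-\widetilde{\bm\Theta}_k\|_F^2\le n_0\varepsilon^2 .
\]

Now condition on the earlier observations and on all phases. By Haar invariance, $\widetilde{\bm\Theta}_k$ has the law of $\bm\Gamma$ up to a known unit-modulus scalar. By the chain rule, block $k$ contributes to $\E_\calS I_\calS(\lambda)$ the mean of $\sI(\sqrt\lambda\bm\Theta_k)$ computed under this conditioning. By \eqref{eq:lip} and Jensen's inequality, this contribution is at least
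\[
\sI(\sqrt\lambda\bm\Gamma)-2\sqrt{\sI(\sqrt\lambda\bm\Gamma)}\sqrt{\lambda n_0}\,\varepsilon\ \ge\ \sI(\sqrt\lambda\bm\Gamma)-2\lambda n_0\varepsilon .
\]
Sum over $k$.
\end{proof}

\begin{lemma}\label{lem:corner}
We have $\sI(\sqrt\lambda\bm\Gamma)\ge\lambda n_0(1-2\lambda)$. If $N\ge N_r+N_t$, we also have $\sI(\sqrt\lambda\bm\Gamma)\ge n_0(\log\lambda-1)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the posterior law of $\bm V$ given $\bm Z=\sqrt\lambda\bm\Gamma+\bm E$. Since $\sigma$ has mean zero, \eqref{eq:T2} gives
\[
\|\E[\bm\Gamma\mid\bm Z]\|_F^2\le NW_2^2(\nu,\sigma)\le4\KL(\nu).
\]
Also $\E\KL(\nu)=\sI(\sqrt\lambda\bm\Gamma)\le\lambda n_0$. Hence $\mmse(\bm\Gamma,\lambda)\ge n_0(1-4\lambda)$. Integrating \eqref{eq:immse} proves the first claim.

If $N\ge N_r+N_t$, the corner of $\bm V$ has the same law as the corner of a Haar matrix in $U(N)$. Its density on $\{\|\bm A\|<1\}$ is \cite{collins,hua}
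\[
\pi^{-n_0}\prod_{j=1}^{N_t}\frac{(N-j)!}{(N-N_r-j)!}\ \det(\bm I-\bm A\bm A^\dagger)^{N-N_r-N_t}\le(N/\pi)^{n_0}.
\]
Thus $\sqrt\lambda\bm\Gamma$, and hence $\bm Z$, has density at most $(\pi\lambda)^{-n_0}$. The differential entropy of $\bm Z$ is therefore at least $n_0\log(\pi\lambda)$. Subtracting the noise entropy $n_0\log(\pi e)$ proves the second claim.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=\min\{n,H\}$. We first find a prior and a value of $\lambda$ such that
\begin{equation}\label{eq:target}
\lambda n\ge c\rho,\qquad\E_\calS I_\calS(\lambda)\ge\tfrac34\lambda n .
\end{equation}
By Lemmas~\ref{lem:info} and~\ref{lem:corner}, the unitary prior has $\E_\calS I_\calS(\lambda)\ge\lambda n(1-2\lambda-2\varepsilon)$. This gives \eqref{eq:target} for $\lambda=c_0\rho/n$ and $D\ge D_0$, with suitable universal constants $c_0$ and $D_0$.

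For $2\le D<D_0$, let $\bm B_1$ have i.i.d.\ $\CN(0,1/N)$ entries, and let the other inner matrices equal $\bm I$. The map $\sqrt N\bm B_1\mapsto\bm\Theta_k$ is linear with orthonormal rows. Let $\bm\Pi_k$ be the associated rank-$n_0$ projection on $\C^{N^2}$. These projections are independent, and $\E\bm\Pi_k=(n_0/N^2)\bm I$ by \eqref{eq:flat}. Using $\log(1+x)\ge x-x^2/2$, we get
\[
\E_\calS I_\calS(\lambda)=\E\log\det\Big(\bm I+\lambda\sum_k\bm\Pi_k\Big)\ge\lambda n-\frac{\lambda^2}2\Big(n+\frac{n^2}{N^2}\Big).
\]
Since $D<D_0$, the choice $\lambda=\frac14\min\{1,N^2/n\}$ gives \eqref{eq:target}.

For either prior, removing one block decreases $I_\calS(\lambda)$ by an amount in $[0,\lambda n_0]$. Changing the phases of one block therefore changes it by at most $\lambda n_0$. By McDiarmid's inequality, $I_\calS(\lambda)\ge\lambda n/2$ with probability at least $1-e^{-K/8}$. On this event,
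\[
I_\calS(\lambda)-I_\calS(\lambda/4)\ge\lambda n/4 .
\]
Hence, for some $\lambda'\in[\lambda/4,\lambda]$, the Bayes risk $\lambda'I'_\calS(\lambda')$ is at least $\lambda n/(4\log4)\ge c\rho$.

It remains to pass to the unsquared loss. Let $\calB$ have this prior, let $\calB'$ be a conditionally independent sample from the posterior, and put $\zeta=\|\calB-\calB'\|_F$. Then $\E\zeta^2$ is twice the Bayes risk. The pairs $(\calB,\calZ)$ and $(\calB',\calZ)$ have the same law. Thus $\E\zeta\le2\E\|\widehat\calB-\calB\|_F$ for every estimator, and $\E\zeta^4\le C\rho^2$ by \eqref{eq:LS}. H\"older's inequality $\E\zeta^2\le(\E\zeta)^{2/3}(\E\zeta^4)^{1/3}$ now gives $\E\zeta\ge c\sqrt\rho$, which proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
The condition $\theta\le1/2$ implies $D\ge8$. Use the unitary prior with $\lambda=\theta^{-1/5}>1$. Then $\lambda\varepsilon\le C\lambda(\lambda\theta)^{1/4}=C$. By \eqref{eq:reduce} and Lemmas~\ref{lem:info} and~\ref{lem:corner},
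\[
\E_\calS\calR(\calS)\log\lambda\ge\E_\calS I_\calS(\lambda)-\E_\calS I_\calS(1)\ge n(\log\lambda-C).
\]
This is the claimed lower bound. Since $\calR(\calS)\le n$ for every design, convergence in probability follows from Markov's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

To obtain the exact constant, we need a prior with about $2N^2$ real parameters per hop, twice as many as a unitary matrix has. In this appendix, implied constants may depend on $N_r$ and $N_t$, and we may assume $N\ge D\ge3$.

\subsection{The prior and its overlaps}

Let $\bm\Pi=\bm I-\bm1\bm1^\top/N$. Let $\bm U$ be an $N\times N$ matrix with i.i.d.\ entries uniform on $[-1/8,1/8]$, and let $\phi_{ij}$ be independent uniform angles. Define
\[
\bm A=\frac1N\big(\bm1\bm1^\top+\bm\Pi\bm U\bm\Pi\big),\qquad\bm B(i,j)=\sqrt{\bm A(i,j)}\,e^{\mathrm j\phi_{ij}} .
\]
The matrix $\bm A=\bm B\circ\overline{\bm B}$ is doubly stochastic, its entries lie in $[\frac1{2N},\frac3{2N}]$, and
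\begin{equation}\label{eq:gap}
\|\bm A-\bm1\bm1^\top/N\|\le1/8 .
\end{equation}
Given $\bm U$, the entries of $\bm B$ are independent, centered and bounded by $\sqrt{3/(2N)}$. Hence $\PP(\|\bm B\|\le C_0)\ge1/2$ for a universal constant $C_0$ \cite[Sec.~4.4]{vershynin}. We condition $\bm B$ on this event. Our prior takes independent copies $B=(\bm B_1,\dots,\bm B_{D-1})$ of this matrix, together with \eqref{eq:ends}. For $B,B'$ in its support, define the overlap
\[
\mathsf O(B,B')=\prod_{d=1}^{D-1}\|\bm B_d\circ\overline{\bm B_d'}\| .
\]

\begin{lemma}\label{lem:overlap}
Uniformly over fixed $B'$ in the support, $\PP_B(\mathsf O(B,B')\ge1/D)\le e^{-(1-o(1))H}$.
\end{lemma}

\begin{proof}
Consider one hop. All rows and columns of $\bm B$ and $\bm B'$ have unit norm. For unit vectors $\bm x,\bm y$, it follows that
\begin{equation}\label{eq:polar}
\|\bm B\diag(\bm y)-\diag(\bm x)\bm B'\|_F^2=2-2\operatorname{Re}\bm x^\dagger(\bm B\circ\overline{\bm B'})\bm y .
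\end{equation}
In particular, $t:=1-\|\bm B\circ\overline{\bm B'}\|$ lies in $[0,1]$.

Suppose that $t\le\epsilon^2\le1$, and let $\bm x,\bm y$ be top singular vectors. Put $\alpha=\bm1^\top|\bm x|/\sqrt N$ and $\beta=\bm1^\top|\bm y|/\sqrt N$, with absolute values taken entrywise. We have $|\bm B\circ\overline{\bm B'}|\le(\bm A+\bm A')/2$ entrywise, so \eqref{eq:gap} gives
\[
1-\epsilon^2\le\alpha\beta+\tfrac18\sqrt{(1-\alpha^2)(1-\beta^2)}\le1-\tfrac7{16}(2-\alpha^2-\beta^2).
\]
Thus $|\bm x|$ and $|\bm y|$ are within $\sqrt5\epsilon$ of $\bm1/\sqrt N$. Replace their entries by $1/\sqrt N$ in \eqref{eq:polar}, keeping the phases. We obtain diagonal unitary matrices $\bm\Delta,\bm\Delta'$ with
\[
\|\bm B-\bm\Delta\bm B'\bm\Delta'\|_F\le(\sqrt2+2\sqrt5)\epsilon\sqrt N\le6\epsilon\sqrt N .
\]
Rounding their $2N$ phases shows that $\bm B$ lies in one of at most $(C/\epsilon)^{2N}$ fixed balls of radius $8\epsilon\sqrt N$.

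Membership in one such ball confines the angles $(\phi_{ij})$ to a ball of radius $C\epsilon N$ in the $N^2$-dimensional torus. Before conditioning, this has probability at most $(C\epsilon)^{N^2}$. It also confines $\bm\Pi\bm U\bm\Pi$ to a ball of radius $C\epsilon N$ in a subspace of dimension $(N-1)^2$. The density of $\bm U$ is at most $4^{N^2}$, and its component in the remaining $2N-1$ dimensions has norm at most $N/8$. This second event therefore has probability at most
\[
4^{N^2}(C\epsilon)^{(N-1)^2}N^{2N-1}\le C^{N^2}\epsilon^{(N-1)^2}.
\]
The two events are independent, and the conditioning on $\|\bm B\|\le C_0$ costs at most a factor two. With $\kappa=N^2-2N$, a union bound gives
\[
\PP(t\le u)\le C^{N^2}u^\kappa\qquad\text{for all }u>0 .
\]
Integration by parts yields $\E e^{-bt}\le C^{N^2}\kappa!\,b^{-\kappa}\le C^{N^2}(\kappa/b)^\kappa$ for $b>0$.

Let $t_d$ be the value of $t$ for hop $d$. The event $\mathsf O\ge1/D$ implies $\sum_dt_d\le\log D$. Chernoff's bound with $b=\kappa D/\log D$ bounds its probability by
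\[
e^{\kappa D}C^{DN^2}\Big(\frac{\log D}D\Big)^{\kappa(D-1)}=e^{-(1-o(1))H}.\qedhere
\]
\end{proof}

\subsection{One block with fresh phases}

\begin{lemma}\label{lem:clt}
Fix $B,B'$ in the support of the prior. Let $\bm\Theta,\bm\Theta'$ be their normalized slices for the same block of random phases.
\begin{enumerate}
\item[(i)] We have $\E\|\bm\Theta\|_F^2=n_0$ and $\E\|\bm\Theta\|_F^4=O(1)$, uniformly in $B$.
\item[(ii)] Along any sequence with $D\to\infty$, $N/D\to\infty$ and $\mathsf O(B,B')\to0$, the pair $(\bm\Theta,\bm\Theta')$ converges in law to $\CN(\bm0,\bm I_{2n_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each phase $s$ satisfies $\E s=\E s^2=0$. Let $\bm v_0,\bm v_0'$ be columns $b,b'$ of $\bm F_t$. For $d\in[D-1]$, put $\bm v_d=\bm B_d\bm S_d\bm v_{d-1}$, $\bm v_d'=\bm B_d'\bm S_d\bm v_{d-1}'$ and $\bm M_d=\bm B_d\circ\overline{\bm B_d'}$.

Given a vector $\bm w$ with $\|\bm w\|_\infty\le1$, define $\bm w_{D-1}=\bm w$ and $\bm w_{d-1}=\bm M_d^\top\bm w_d$. The columns of $\bm M_d$ have $\ell_1$ norm at most one, so $\|\bm w_d\|_\infty\le1$ for all $d$. Put $m_d=\bm w_d^\top(\bm v_d\circ\overline{\bm v_d'})$. Writing $s_i$ for the diagonal entries of $\bm S_d$, we have
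\[
m_d-m_{d-1}=\sum_{i\ne j}\bm C_d(i,j)\,s_i\overline{s_j}\,\bm v_{d-1}(i)\overline{\bm v_{d-1}'(j)},\qquad\bm C_d=\bm B_d^\top\diag(\bm w_d)\overline{\bm B_d'} .
\]
Thus $(m_d)$ is a martingale. Taking $B'=B$, $b'=b$ and $\bm w=\bm1$ shows that $\|\bm v_d\|_2^2$ is a martingale. In particular, $a_d:=\E\|\bm v_d\|_2^4$ is nondecreasing, with $a_0=1$. Define $a_d'$ likewise.

The inequality $\E|\sum_jz_js_j|^4\le2(\sum_j|z_j|^2)^2$ and the bound on the entries of $\bm B_d$ give
\begin{equation}\label{eq:fourth}
\E|\bm v_d(i)|^4\le5a_d/N^2\qquad(0\le d\le D-1).
\end{equation}
The variables $s_i\overline{s_j}$ with $i\ne j$ are orthonormal, and $\|\bm C_d\|_F^2\le C_0^2N$. Therefore
\[
\E|m_d-m_{d-1}|^2\le\frac CN\sqrt{a_{d-1}a_{d-1}'} .
\]
Applied to $\|\bm v_d\|_2^2$, this gives $a_d\le(1+C/N)a_{d-1}$, so $a_d=O(1)$. Applied to a general $(m_d)$, it then gives
\begin{equation}\label{eq:mart}
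\E|m_{D-1}-m_0|^2=O(D/N),\qquad m_0=\bm w^\top\bm M_{D-1}\cdots\bm M_1(\bm v_0\circ\overline{\bm v_0'}).
\end{equation}

Now $\bm\Theta(a,b)=\sum_i\sqrt N\bm F_r(a,i)\,\bm S_D(i,i)\,\bm v_{D-1}(i)$, where $|\sqrt N\bm F_r(a,i)|=1$. Its second absolute moment is one, and its fourth is at most $2a_{D-1}$. This proves (i).

For (ii), condition on $\bm S_1,\dots,\bm S_{D-1}$. Then $(\bm\Theta,\bm\Theta')$ is a sum of $N$ independent centered vectors with zero pseudo-covariance. The covariance of $\bm\Theta(a,b)$ and $\bm\Theta'(a',b')$ is $m_{D-1}$ for the weights $\bm w(i)=N\bm F_r(a,i)\overline{\bm F_r(a',i)}$. Since $\|\bm w\|_2=\sqrt N$ and $\|\bm v_0\circ\overline{\bm v_0'}\|_2=1/\sqrt N$, we have $|m_0|\le\mathsf O(B,B')\to0$.

The covariances within $\bm\Theta$ are obtained by setting $B'=B$. In that case \eqref{eq:gap} gives $m_0=\delta_{aa'}\delta_{bb'}+O(8^{1-D})$. The same holds within $\bm\Theta'$. By \eqref{eq:mart}, the conditional covariance matrix tends to $\bm I_{2n_0}$ in probability. By \eqref{eq:fourth}, the sum of the fourth moments of the $N$ summands has expectation $O(1/N)$. Lyapunov's central limit theorem, applied conditionally, proves (ii).
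\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\eta\in(0,1)$, and use the prior above with
\[
\lambda=\min\{e^{(1-\eta)H/n}-1,\ 1/\eta\}.
\]
This choice ensures that
\begin{equation}\label{eq:lambda}
n\log(1+\lambda)\le(1-\eta)H,\qquad\frac\lambda{1+\lambda}\ge(1-\eta)(1-e^{-H/n}).
\end{equation}
Let $B'$ be a conditionally independent sample from the posterior of $B$ given the first $K-1$ blocks.

\emph{Step 1: the overlap is small.} Let $\imath$ be the log-likelihood ratio of $(\bm Z_k)_{k<K}$, given $B$ and the phases, against the reference law with i.i.d.\ $\CN(0,1+\lambda)$ entries. Explicitly,
\[
\imath=(K-1)n_0\log(1+\lambda)+\sum_{k<K}\frac{\lambda(\|\bm\Theta_k\|_F^2-\|\bm E_k\|_F^2)+2\sqrt\lambda\operatorname{Re}\langle\bm\Theta_k,\bm E_k\rangle}{1+\lambda}.
\]
Given $B$, the summands are independent. By Lemma~\ref{lem:clt}(i), each is centered and has variance $O(\lambda/(1+\lambda))$. Their total variance is thus $O(K\log(1+\lambda))=O(H)$. Chebyshev's inequality and \eqref{eq:lambda} give $\PP(\imath>(1-\eta/2)H)\to0$.

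On the complementary event, replace the law of the observations by the reference law, keeping the rule that generates $B'$ from the observations and phases. Under the new law, $B$ and $B'$ are independent. Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:small}
\PP\big(\mathsf O(B,B')\ge1/D\big)\le o(1)+e^{(1-\eta/2)H}e^{-(1-o(1))H}\longrightarrow0 .
\end{equation}

\emph{Step 2: the next slice is conditionally Gaussian.} We use the two-sample argument of \cite{DF}. Let $\nu$ be the conditional law of $\bm\Theta_K$ given $(\bm Z_k)_{k<K}$ and all phases, and let $\nu_0=\CN(\bm0,\bm I_{n_0})$. Under this conditioning, the slices $\bm\Theta_K,\bm\Theta_K'$ generated by $B,B'$ are independent with law $\nu$.

The phases of block $K$ are independent of $(B,B')$. By \eqref{eq:small} and Lemma~\ref{lem:clt}(ii), the unconditional law of $(\bm\Theta_K,\bm\Theta_K')$ tends to $\nu_0\otimes\nu_0$. Expanding the square shows that
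\[
\E\Big(\int\psi\,d\nu-\int\psi\,d\nu_0\Big)^2\to0
\]
for every bounded continuous real function $\psi$. Hence $\nu\to\nu_0$ weakly in probability.

\emph{Step 3: the Bayes risk.} By symmetry among the blocks, the Bayes risk averaged over the phases equals $\lambda K\,\E\mmse(\nu,\lambda)$. With $\varphi$ denoting the density of $\nu_0$,
\[
\mmse(\nu,\lambda)=\frac12\int\frac{\iint\|\bm x-\bm x'\|_2^2\,\varphi(\bm z-\sqrt\lambda\bm x)\varphi(\bm z-\sqrt\lambda\bm x')\,d\nu(\bm x)\,d\nu(\bm x')}{\int\varphi(\bm z-\sqrt\lambda\bm x)\,d\nu(\bm x)}\,d\bm z .
\]
For each $\bm z$, the numerator is lower semicontinuous in $(\nu,\lambda)$, and the denominator is continuous and positive. By Fatou's lemma, $\mmse$ is jointly lower semicontinuous, including at $\lambda=0$.

Since $\lambda\in[0,1/\eta]$, every subsequence has a further subsequence on which $\lambda$ converges. Step 2 and the identity $\mmse(\nu_0,\lambda)=n_0/(1+\lambda)$ therefore give
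\[
\E_\calS\calR(\calS)\ge(1-o(1))\frac{n\lambda}{1+\lambda}\ge(1-\eta-o(1))\,n(1-e^{-H/n}).
\]
As $\eta$ is arbitrary, the ratio in Theorem~\ref{thm:exact} has mean at least $1-o(1)$. By Theorem~\ref{thm:upper}, it is at most $1+\epsilon_D$ for every design. It therefore converges to one in probability.
\end{proof}

\end{document}
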